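# A Fourth-Root Barrier for Post-Selection Inference in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for conditional inference after the lasso in the interval-censored Cox model covers coefficients of order $n^{-1/2}$. We determine what any method can achieve on a larger range. We assume a fixed number of bounded covariates, separated inspections and a penalty of order at most $n^{1/2}$. The covariate of interest is independent of the other covariates and the inspection times, and we condition on its selection with a given sign. Uniformly over a fixed neighborhood of zero, its coefficient cannot be estimated at a rate faster than $n^{-1/4}$, even when every nuisance parameter is known. This rate is attained with unknown nuisance parameters if the neighborhood is small, the covariate takes at least four values, and the cumulative hazard at the last inspection varies among subjects. The selection probability may be exponentially small. Under the same conditions, the least expected length of a uniformly valid interval at a local alternative is asymptotic to an explicit constant times $n^{-1/2}\log n$. By contrast, logistic regression with one covariate of unknown distribution admits no uniformly consistent estimator given selection.

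## 1 Introduction

A regression coefficient is often reported only because a variable selection procedure, such as the lasso (Tibshirani, 1996), has retained it. Conditional post-selection inference accounts for this by judging estimators and intervals under the law of the data given the selection (Fithian et al., 2014). Lee et al. (2016) obtained exact intervals of this kind in Gaussian linear regression, and Taylor and Tibshirani (2018) carried the construction over to likelihood models. Zhang, Li and Weng (2023) treated the Cox model with interval-censored data, in which an event time is only located between two examinations. They proved that a truncated Gaussian pivot is asymptotically uniform when the coefficient vector is a fixed vector divided by $n^{1/2}$ and the selection probability stays away from zero. Their argument gives the same limit for generalized linear models.

An analyst does not know in advance that a coefficient is of order $n^{-1/2}$, so it is natural to ask how far this range can be enlarged. Let $b$ be the coefficient of interest, and let $A$ be the event that its lasso estimate is positive. We study estimation given $A$ over $|b|\le\epsilon_n$, where $n^{1/2}\epsilon_n\to\infty$, and confidence sets satisfying
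$$
\liminf_{n\to\infty}\ \inf_{|b|\le\epsilon_n}P_b(b\in\mathcal C_n\mid A)\ge 1-\alpha. \tag{1}
$$
The main case is a fixed radius $\epsilon_n$. Contiguity is then lost, and $A$ can be exponentially rare. The Gaussian limit suggests that consistent estimation should be impossible in this situation. We show that this suggestion is correct for simple logistic regression but can be wrong for the Cox model.

Our Cox model has a fixed number of bounded covariates and separated inspections, and the penalty $\lambda$ is deterministic with $\lambda/n^{1/2}$ convergent. The covariate of interest, called the exposure, is independent of the other covariates and the inspection times, as a randomized dose might be. We obtain four results.

First, the minimax error given $A$ is at least of order $\min(\epsilon_n,n^{-1/4})$, even if all nuisance parameters are known. Second, we attain this order without knowing them. For this we assume that $\epsilon_n$ is below a small constant, that the exposure takes at least four values, and that the cumulative hazard at the last inspection is nondegenerate. At a fixed small negative $b$, where selection is exponentially rare, our estimator is even $n^{1/2}$-consistent.

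Third, requirement (1) has a cost at ordinary local alternatives. The expected length there is at least of order $n^{-1/2}\log\min(n^{1/2}\epsilon_n,n^{1/4})$, and we find the exact constant under the assumptions of the second result. Thus no unbounded enlargement of the local range is compatible with expected length $O(n^{-1/2})$. Fourth, in logistic regression with one covariate of unknown distribution, the minimax error on a fixed neighborhood does not tend to zero.

To our knowledge, the conditional minimax rate $n^{-1/4}$ is new. The closest earlier results concern Gaussian models, randomized selection, or selection events that are not too rare. We describe them in Section 2. Section 3 gives the estimator and the interval, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendix.

We write $\Phi$ for the standard normal distribution function, $x^+$ and $x^-$ for the positive and negative parts of $x$, and $|\mathcal C|$ for the Lebesgue measure of a confidence set. Total variation distance is $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The positive constants $c$ and $C$ may change between occurrences. They may depend on the fixed quantities in our conditions, but not on $n$, $b$ or the nuisance parameter.

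## 2 Review of Conditional Inference and Its Known Limits

### 2.1 The truncated Gaussian model

Suppose that $V\sim N(-t,1)$ is observed given $V>\lambda_0$. As $t\to\infty$, the variable $t(V-\lambda_0)$ becomes standard exponential. The data then amount to one exponential observation, which cannot reliably separate $t$ from $2t$. Fithian et al. (2014) describe this through the vanishing of the leftover Fisher information.

Kivaranovic and Leeb (2021) proved that the intervals of Lee et al. (2016), conditional on the model and signs, have infinite expected length. Hoff and Tokdar (2025, Theorem 2) proved infinite expected width for every conditionally valid procedure in a truncated normal selection problem. They combined the identity of Ghosh (1961) and Pratt (1961) with the Neyman–Pearson lemma, and our lower bound on length follows that route.

On the positive side, Tian and Taylor (2018) handle rare events by randomizing the selection. Meir and Drton (2017) prove consistency of the conditional maximum likelihood estimator when the selection probability is not too small. We use neither randomization nor an assumption on the selection probability.

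### 2.2 The Cox model with interval-censored data

Zhang et al. (2023) condition on the selected set $M$ and its signs $s_M$. With $\mathcal I$ the efficient information at $\beta=0$, their target is
$$
\beta_M+\mathcal I_{M,M}^{-1}\mathcal I_{M,-M}\beta_{-M}.
$$
They use Le Cam's third lemma to show that, under local alternatives, a one-step estimator behaves like a Gaussian vector restricted to a polyhedron. This approximation uses only the first-order fluctuations of the likelihood. Our results show that second-order fluctuations determine what is possible outside the local range.

## 3 Methodology

### 3.1 Set-up

The covariates are an exposure $Z\in[0,1]$, with law $\nu$ and mean $m$, and a vector $W\in[-1,1]^{p-1}$. The dimension $p\ge1$ is fixed. The failure time satisfies
$$
P(T>t\mid Z,W)=\exp\big[-\Lambda(t)\exp\{b(Z-m)+\gamma^\top W\}\big]. \tag{2}
$$
Centering $Z$ only rescales the unknown baseline $\Lambda$.

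The inspection times $\vec U=(U_1<\dots<U_K)$, with $K\ge1$ random, are independent of $T$ given the covariates. Put $U_0=0$, $U_{K+1}=\infty$, $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$. Let $(L,R]$ be the inspection interval containing $T$. We observe $n$ independent copies $(Z_i,Y_i)$, where $Y_i=(W_i,\vec U_i,L_i,R_i)$, and we write $Y=(Y_1,\dots,Y_n)$.

The nuisance parameter $\eta$ consists of $\gamma$, $\Lambda$, $\nu$ and the law of $(W,\vec U)$. The law of the sample is $P_{b,\eta}$.

Fix constants $B\ge1$ and $\kappa\in(0,1)$. The lasso maximizes $l_n(b,\gamma,\Lambda)-\lambda(|b|+\|\gamma\|_1)$, where
$$
l_n=\sum_{i=1}^n\log\Big[\exp\{-\Lambda(L_i)e^{bZ_i+\gamma^\top W_i}\}-\exp\{-\Lambda(R_i)e^{bZ_i+\gamma^\top W_i}\}\Big]. \tag{3}
$$
The maximum is over $(b,\gamma)\in[-B,B]^p$ and all nondecreasing $\Lambda$ with values in $[0,\infty]$. If some maximizer has $b=0$, we use such a maximizer. Let $\hat b$ be the resulting estimate, and put
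$$
A=\{\hat b>0\},\qquad Q_{b,\eta}=P_{b,\eta}(\,\cdot\mid A).
$$
Selection with a negative sign is covered by replacing $Z$ with $1-Z$.

### 3.2 The selection event

Let $(\tilde\gamma,\tilde\Lambda)$ be the lasso fit with $b$ held at zero, with $\tilde\Lambda$ a step function. We call it the reduced fit. It depends on $Y$ only. With $\chi(x)=x/(e^x-1)$ and $\chi(\infty)=0$, define
$$
\tilde a_i=\tilde\Lambda(L_i)e^{\tilde\gamma^\top W_i},\qquad
\tilde d_i=\{\tilde\Lambda(R_i)-\tilde\Lambda(L_i)\}e^{\tilde\gamma^\top W_i},\qquad
\tilde r_i=-\tilde a_i+\chi(\tilde d_i). \tag{4}
$$
Let $a_i,d_i,r_i$ be the same quantities at the true $(\gamma,\Lambda)$, and put $S=\sum_iZ_i\tilde r_i$.

**Lemma 1.** *We have $\sum_i\tilde r_i=0$ and $A=\{S>\lambda\}$.*

Given $Y$, the selection event is therefore exactly a half-space in the exposures. Liu et al. (2018) used a leave-one-variable-out description of this type in linear regression.

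### 3.3 An estimator based on the right-censored subjects

Conditioning independent variables on a half-space acts much like an exponential tilt, which adds an affine function to each log density. For a right-censored subject, the log density of $Z_i$ given $Y$, relative to $\nu$, is $-a_ie^{b(z-m)}$ plus a constant. Its nonlinear part survives the tilt. We remove the unknown $\nu$ by contrasting subjects with large and small $a_i$. We then remove the tilt by projecting onto quadratic and cubic polynomials.

**The contrast.** Let $J_1=\{i:i\le n/2\}$, let $J_2$ contain the remaining indices, and put $\bar a=e^{pB}/\kappa$. Define
$$
J=\{i\in J_1:R_i=\infty,\ \tilde a_i\le\bar a+1\},\qquad
w_i=\tilde a_i-\frac1{|J|}\sum_{j\in J}\tilde a_j,\qquad
\tilde V=\frac1n\sum_{i\in J}w_i^2 .
$$
Let $\hat\pi$ be the empirical distribution of $(Z_i)_{i\in J}$.

**Averages of log densities.** Let $\mathcal F$ consist of the arrays $f=(f_i)_{i\in J}$ of the form
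$$
f_i(z)=h_i(z)-\log\int e^{h_i}d\nu'-g(z),\qquad
h_i(z)=-\Lambda'(L_i)e^{\gamma'^\top W_i+b'z}-\mu'\tilde a_iz. \tag{5}
$$
Here $|b'|\le1$, $\mu'\in[0,1]$ and $\gamma'\in[-B,B]^{p-1}$. The function $\Lambda'$ is nondecreasing with values in $[0,3/\kappa]$, $\nu'$ is any distribution on $[0,1]$, and $g:[0,1]\to[-1,1]$ is 1-Lipschitz. For nonnegative weights $v=(v_i)$ and $j=0,1,2,3$, put
$$
\hat T_j(v)=\inf_{f\in\mathcal F}\frac1n\sum_{i\in J}v_i\Big[Z_i^je^{-f_i(Z_i)}+\int z^j\{f_i(z)-1\}\,\hat\pi(dz)\Big],\qquad
\hat T_j=\hat T_j(w^+)-\hat T_j(w^-). \tag{6}
$$
This variational device is in the spirit of Nguyen et al. (2010).

**The projection.** Let $\Omega$ be the event that the Gram matrix of $(1,z,z^2,z^3)$ under $\hat\pi$ has all eigenvalues at least $\kappa/4$. If $\tilde V=0$ or $\Omega$ fails, set $\check b=0$. Otherwise, for $k=2,3$, let $\varphi_k(z)=\sum_j\varphi_{kj}z^j$ be the orthonormal polynomial of degree $k$ for $\hat\pi$, with $\varphi_{kk}>0$. Define
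$$
\hat D_k=-\sum_j\varphi_{kj}\hat T_j,\qquad
\Psi_k(x)=x^{-k}\int\varphi_k(z)e^{xz}\,\hat\pi(dz),\qquad
\tau(x)=\frac{x\Psi_3(x)}{\Psi_2(x)},
$$
with $\Psi_k(0)$ defined by continuity. Let $\hat s=1$ if $S>n^{3/4}$ and $\hat s=-1$ otherwise. For a small constant $\epsilon_0$, our estimator is
$$
\check b=\begin{cases}
\hat s\,\big[\hat D_2^+/\{\tilde V\Psi_2(0)\}\big]^{1/2}\ \text{ projected onto }[-\epsilon_0,\epsilon_0],&\hat D_2\le n^{-1/4},\\[4pt]
\arg\min_{|x|\le\epsilon_0}|\tau(x)-\hat D_3/\hat D_2|,&\hat D_2>n^{-1/4}.
\end{cases} \tag{7}
$$

### 3.4 A confidence interval

Put $N_n=\min(n^{1/2}\epsilon_n,n^{1/4})$ and $k_n=(\log N_n)^{1/2}$. On $A$, define
$$
\begin{aligned}
\mathcal C^{(1)}&=[\check b-k_nn^{-1/4},\ \check b+k_nn^{-1/4}]\cap[-\epsilon_n,\epsilon_n],\\
\mathcal C^{(2)}&=\Big[-\frac{\log(1/\alpha)}{S-\lambda}-\frac{k_n}{n^{1/2}},\ \ \frac{k_n(S+n^{1/2})}{n}\Big].
\end{aligned} \tag{8}
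$$
The interval $\check{\mathcal C}_n$ is $\mathcal C^{(1)}\cap\mathcal C^{(2)}$ if $|\check b|\le n^{-1/16}$, and $\mathcal C^{(1)}$ otherwise.

## 4 Asymptotic Results

### 4.1 Idea of proof

The log likelihood ratio of $b$ against zero is a constant plus $bS+\xi$. The remainder $\xi$ contains the error of the reduced fit and the fluctuation of the second derivative, which has size $n^{1/2}b^2$. We show that $\xi$ is small, even given $A$, when $-b$ is at most a small multiple of $n^{-1/4}$. In that range the only usable information is the overshoot $S-\lambda$, as in Section 2.1. This gives the lower bounds.

Beyond $n^{-1/4}$ the second-order term becomes visible, unless a nuisance parameter can absorb it. This is an effect of statistical curvature in the sense of Efron (1975). It resembles the fourth-root rates found under singular Fisher information (Rotnitzky et al., 2000), although our model is regular and the degeneracy is caused by conditioning.

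For the upper bounds, we show that given $Y$ and $A$, each half of the exposures has a bounded density relative to a tilted product law. The underlying ideas are classical (Bahadur and Ranga Rao, 1960; Csiszár, 1984; Diaconis and Freedman, 1988). It follows that $\hat D_2$ and $\hat D_3$ estimate quantities of order $b^2$ and $b^3$ with error $n^{-1/2}$. The first branch of (7) then has error of order at most $n^{-1/4}+b^2$, and the second has error of order at most $n^{-1/2}/b^2$. The branches meet at $|b|\asymp n^{-1/8}$, where both bounds are of order $n^{-1/4}$.

### 4.2 Results for the Cox model with interval-censored data

**Condition 1.** The exposure $Z$ is independent of $(W,\vec U)$, $\operatorname{var}(Z)\ge\kappa$, and $\gamma\in[-B,B]^{p-1}$. Almost surely, $\Lambda(U_K)\le1/\kappa$ and $\Lambda(U_k)-\Lambda(U_{k-1})\ge\kappa$ for $k=1,\dots,K$.

**Condition 2.** The penalty $\lambda\ge0$ is deterministic, and $\lambda/n^{1/2}\to\lambda_0\in[0,\infty)$.

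**Condition 3.** The Gram matrix of $(1,z,z^2,z^3)$ under $\nu$ has all eigenvalues at least $\kappa$, and $\operatorname{var}\{\Lambda(U_K)e^{\gamma^\top W}\}\ge\kappa$.

The bounds on $\Lambda$ in Condition 1 hold for some $\kappa$ under the customary assumptions for this model. It suffices that inspections are a fixed distance apart and lie in a compact interval on which $\Lambda$ is positive, continuous and strictly increasing. Condition 2 is the tuning condition of Zhang et al. (2023). Condition 3 is used only for the upper bounds. Its first part holds for some $\kappa$ exactly when $\nu$ has at least four support points, so continuous exposures are included.

Let $\mathcal H$ be the set of $\eta$ satisfying Condition 1, and let $\mathcal H_0\subset\mathcal H$ be those also satisfying Condition 3. We take $\kappa$ small enough that $\mathcal H_0$ is nonempty.

**Theorem 2.** *Suppose that Condition 2 holds, $\epsilon_n\le1$ and $n^{1/2}\epsilon_n\to\infty$. There is $c>0$ such that, for all large $n$, every $\eta\in\mathcal H$ and every estimator $\delta$, which may depend on $\eta$,*
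$$
\sup_{|b|\le\epsilon_n}Q_{b,\eta}\big\{|\delta-b|\ge c\min(\epsilon_n,n^{-1/4})\big\}\ge c .
$$

**Theorem 3.** *Suppose that Condition 2 holds. There are $\epsilon_0,c,C>0$ such that, for all large $n$, every $\eta\in\mathcal H_0$ and every $|b|\le\epsilon_0$,*
$$
E_{b,\eta}\{(\check b-b)^2\mid A\}\le C\min\{n^{-1/2},\,(nb^4)^{-1}\}.
$$
*If in addition $b<0$, then $P_{b,\eta}(A)\le2\exp(-cnb^2)$.*

For $\epsilon_n\le\epsilon_0$ with $n^{1/2}\epsilon_n\to\infty$, the two theorems give
$$
\inf_\delta\ \sup_{|b|\le\epsilon_n,\ \eta\in\mathcal H_0}\big[E_{b,\eta}\{(\delta-b)^2\mid A\}\big]^{1/2}\asymp\min(\epsilon_n,n^{-1/4}),
$$
where the estimator $0$ is used if $\epsilon_n\le n^{-1/4}$. For comparison, when $p=1$ and the information estimate is positive, the one-step estimator is positive on $A$. Its error at a negative $b$ is therefore at least $|b|$.

The worst cases in Theorem 2 have very small selection probabilities. The next theorem shows that they also affect performance at local alternatives, where selection is not rare. Put $I=\operatorname{var}(Z)E_{0,\eta}(r_1^2)$ and
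$$
x_\theta=\frac{\lambda_0-I\theta}{I^{1/2}},\qquad
f_\theta=\frac{\Phi'(x_\theta)}{I^{1/2}},\qquad
\Gamma(\theta,\eta)=\frac{f_\theta}{1-\Phi(x_\theta)}. \tag{9}
$$

**Theorem 4.** *Suppose that Condition 2 holds, $\epsilon_n\le1$ and $n^{1/2}\epsilon_n\to\infty$. Fix $\alpha\in(0,1)$ and $\theta\in\mathbb R$.*

*(a) Let $\eta_n\in\mathcal H$, and suppose that $\mathcal C_n$ satisfies (1) with nuisance parameter $\eta_n$. Then*
$$
E_{\theta/\sqrt n,\,\eta_n}\big(|\mathcal C_n|\;\big|\;A\big)\ge\{1-o(1)\}\,\Gamma(\theta,\eta_n)\log(1/\alpha)\,\frac{\log N_n}{n^{1/2}}.
$$

*(b) If $\epsilon_n\le\epsilon_0$, then $\check{\mathcal C}_n$ satisfies (1) uniformly over $\mathcal H_0$. For every sequence $\eta_n\in\mathcal H_0$, it attains the bound in (a) up to a factor $1+o(1)$.*

The interval $\check{\mathcal C}_n$ does not depend on $\theta$, so it is optimal at every local alternative at once. For the fixed radius $\epsilon_0$, the optimal expected length is
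$$
\{1+o(1)\}\,\frac{\Gamma(\theta,\eta)\log(1/\alpha)}{4}\,\frac{\log n}{n^{1/2}}.
$$
The factor $1/4$ is the exponent of the minimax rate.

**Remark.** The lower bounds apply to the criterion of Zhang et al. (2023) for every $p$. Under Condition 1, the efficient score for $b$ at $b=0$ is $(Z_1-m)r_1$, which is orthogonal to every function of $Y_1$. The first row of $\mathcal I$ therefore vanishes off the diagonal, and their target for the exposure equals $b$ in every model containing it. Moreover, $A$ is a finite disjoint union of their selection events. A bound on error or noncoverage given each of those events implies the same bound given $A$. Our upper bounds are conditional on $A$, which coincides with their selection event when $p=1$.

### 4.3 A result under logistic regression

In this subsection $Y_i$ is binary, with $\operatorname{logit}P(Y_i=1\mid Z_i)=a+bZ_i$. The lasso penalizes $b$ only, and $A=\{\hat b>0\}$ as before.

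**Theorem 5.** *Suppose that Condition 2 holds. Fix $\epsilon\in(0,1)$ and a nondegenerate distribution $\nu$ on $[0,1]$. Let $\mathcal P$ contain the logistic models with $|a|,|b|\le\epsilon$ whose covariate density relative to $\nu$ lies in $[1-\epsilon,1+\epsilon]$. There is $c>0$, depending on $\epsilon$ and $\nu$, such that for all large $n$,*
$$
\inf_\delta\ \sup_{P\in\mathcal P}P(|\delta-b|\ge c\mid A)\ge c .
$$

Here the second-order term of the log likelihood depends on $Z$ alone, and the unknown covariate distribution absorbs it. Two models with the same form of local post-selection limit can thus differ on whether uniformly consistent estimation is possible.

## 5 Discussion

In the setting considered here, extending the guarantees of Zhang et al. (2023) to a small fixed neighborhood has two unavoidable costs. The worst-case estimation error becomes $n^{-1/4}$, and the expected length at local alternatives must carry a logarithmic factor. Both bounds are attained under Condition 3. Theorem 4 does not decide whether the truncated Gaussian intervals satisfy (1). It bounds their length, and that of any modification, if they do.

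The minimax lower bound extends to any larger class of designs, including classes with correlated covariates. The upper bounds are more restricted. We have not proved them for exposures with two or three values, for dependent exposures, for large $|b|$, or given the entire selected model when $p>1$. Our estimator and interval are designed to establish sharpness, and we make no claim about their performance in moderate samples.

## 6 Appendix

### 6.1 The order of the proofs

We first study the reduced fit and the law of the exposures given $Y$. We then prove Theorems 2–5 in order. We suppress $\eta\in\mathcal H$ in the notation. All bounds are uniform in $\eta$, and $n$ is taken sufficiently large.

Besides the Hoeffding and Berry–Esseen inequalities, we use three facts from van der Vaart and Wellner (1996).

- Uniformly bounded monotone functions have bracketing entropy at most $C/\epsilon$ in $L_1$ and $L_2$ of any probability measure (Theorem 2.7.5).
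- Uniformly bounded 1-Lipschitz functions on $[0,1]$ have entropy at most $C/\epsilon$ in the supremum norm (Theorem 2.7.1).
- For a separable process with sub-Gaussian increments, the $L_2$ norm of the largest increment is at most a constant times the entropy integral (Corollary 2.2.5).

Put $\ell_i(v)=-a_ie^v+\log\{1-\exp(-d_ie^v)\}$, so that $r_i=\ell_i'(0)$ and
$$
\log\frac{dP_b}{dP_0}=\sum_i\big[\ell_i\{b(Z_i-m)\}-\ell_i(0)\big]. \tag{10}
$$
Condition 1 gives $K\le\kappa^{-2}$, $a_i\le\bar a$ and $d_i\in[c,\bar a]\cup\{\infty\}$. The first three derivatives of $\ell_i$ are therefore bounded on $[-1,1]$. Under $P_0$, the exposures are independent of $Y$. Finally, define
$$
\rho^2=\frac1n\sum_i\{(\tilde a_i-a_i)^2+(\tilde r_i-r_i)^2\}.
$$

### 6.2 The reduced fit

**Proof of Lemma 1.** For $x<y$, the quantity $\exp(-e^x)-\exp(-e^y)$ is the integral of a log-concave density over $(x,y]$. By Prékopa's theorem it is log-concave in $(x,y)$. Thus $l_n$ is jointly concave in $(b,\gamma)$ and the values of $\log\Lambda$. Allowing the limiting values $0$ and $\infty$ for $\Lambda$ does not change a supremum.

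It follows that $\mathrm{pl}(b)=\max_{\gamma,\Lambda}\{l_n(b,\gamma,\Lambda)-\lambda\|\gamma\|_1\}$ is concave. It dominates the function $b\mapsto l_n(b,\tilde\gamma,\tilde\Lambda)-\lambda\|\tilde\gamma\|_1$. The two agree at zero, where the latter has derivative $S$. Hence $\mathrm{pl}$ is differentiable at zero with derivative $S$.

Consequently $\mathrm{pl}(b)-\lambda|b|$ is maximized at zero if $|S|\le\lambda$, and otherwise only at points with the sign of $S$. Differentiating the reduced likelihood along $e^v\tilde\Lambda$ gives $\sum_i\tilde r_i=0$. ∎

**Lemma 6.** *We always have $\sum_i|\tilde r_i|^3\le Cn$. For every $x>0$,*
$$
P_0(\rho^2>x)\le\exp(Cn^{1/2}-cnx).
$$

**Proof.** *Step 1: large fitted values.* Put $\omega=e^{-pB}/2$ and $\omega_i=e^{\tilde\gamma^\top W_i}\in[2\omega,1/(2\omega)]$. Write $x_i=\tilde\Lambda(L_i)$ and $y_i=\tilde\Lambda(R_i)$. The maximized likelihood is positive, so $x_i<y_i$.

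For $u\ge0$, let $\psi(x)=\exp\{\omega(x-u)^+\}-1$. Perturb the finitely many finite values of $\tilde\Lambda$ to $\tilde\Lambda+s\psi(\tilde\Lambda)$. This is admissible for small $s$ of either sign, so differentiation gives
$$
\sum_i\omega_i\psi(x_i)=\sum_{i:\,y_i<\infty}\omega_i\,\frac{\psi(y_i)-\psi(x_i)}{e^{\omega_i(y_i-x_i)}-1}.
$$
For $x<y$ we have $\psi(y)-\psi(x)\le\{1+\psi(x)\}(e^{\omega(y-x)}-1)1\{y>u\}$. By convexity, $\omega_i(e^{\omega s}-1)\le\omega(e^{\omega_is}-1)$ for $s>0$. Since $\omega_i\ge2\omega$, we obtain
$$
\sum_i\psi(x_i)\le\#\{i:u<y_i<\infty\}. \tag{11}
$$
Taking $u=0$ gives $\sum_ie^{\omega x_i}\le2n$. As $|\tilde r_i|\le1+Cx_i$, the first assertion follows.

*Step 2: comparison with Hellinger distance.* Let $q^\circ_{ik}$ be the probability of the $k$th inspection interval of subject $i$ under $P_0$, given $(W_i,\vec U_i)$. Let $\tilde q_{ik}$ be its value under the reduced fit. Put
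$$
H^2(q,q')=\sum_{i,k}\big(\sqrt{q_{ik}}-\sqrt{q'_{ik}}\big)^2 .
$$
Let $\Delta_i$ be the largest absolute difference between the corresponding survival functions at the inspections of subject $i$. Then $\sum_i\Delta_i^2\le H^2(\tilde q,q^\circ)$.

The true survival probabilities at finite inspections are at least $e^{-\bar a}$. We can therefore fix a constant $u$ such that $\tilde\Lambda>u$ at a finite inspection of subject $i$ forces $\Delta_i\ge c$. Both $\#\{i:x_i>u\}$ and the right side of (11) are then at most $C\sum_i\Delta_i^2$.

If $x_i\le u$, then $|\tilde a_i-a_i|\le C\Delta_i$. If $x_i>u$, then $(\tilde a_i-a_i)^2\le C\{1+\psi(x_i)\}$. Also, $|\chi(\tilde d_i)-\chi(d_i)|\le C\Delta_i$. Indeed, this difference is zero if $R_i=\infty$. Otherwise we use the Lipschitz property of $\chi$ when $\Delta_i\le e^{-\bar a}/2$, and $0\le\chi\le1$ when it is larger. Summing gives
$$
n\rho^2\le CH^2(\tilde q,q^\circ).
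$$

*Step 3: an exponential inequality.* We use a standard bracketing argument (compare Wong and Shen, 1995), conditional on all $(W_i,\vec U_i)$. A candidate survival function has the form $F(t)^{e_i}$, where $F=e^{-2\omega\Lambda'}$ is monotone and $e_i=e^{\gamma'^\top W_i}/(2\omega)\in[1,C]$. The map $(F,e)\mapsto F^e$ is Lipschitz on $[0,1]\times[1,C]$.

Bracket $F$ to accuracy $n^{-1/2}$ in $L_1$ of the empirical distribution of all inspection times. Cover the range of $\gamma'$ by cubes of side $n^{-1/2}$. This gives at most $\exp(Cn^{1/2})$ cells. In each cell, the coordinatewise supremum $\bar q$ satisfies $\sum_{i,k}(\bar q_{ik}-q_{ik})\le Cn^{1/2}$ for every member $q$. In particular, $H^2(\bar q,q)\le Cn^{1/2}$.

Let $k_i$ index the observed interval. For every member $q$ of the cell,
$$
E_0\prod_i\Big(\frac{\bar q_{ik_i}}{q^\circ_{ik_i}}\Big)^{1/2}
=\prod_i\sum_k(\bar q_{ik}q^\circ_{ik})^{1/2}
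\le e^{Cn^{1/2}-H^2(\bar q,q^\circ)/2}
\le e^{Cn^{1/2}-H^2(q,q^\circ)/4}.
$$
The likelihood ratio of the reduced fit against the truth is at least $e^{-\lambda\|\gamma\|_1}\ge e^{-Cn^{1/2}}$. Apply Markov's inequality to each cell containing a member with $H^2(q,q^\circ)>y$. A union bound gives $P_0\{H^2(\tilde q,q^\circ)>y\}\le\exp(Cn^{1/2}-y/4)$. Step 2 completes the proof. ∎

### 6.3 The law of the exposures given the remaining data

Under $P_0$, a subject is right-censored with probability at least $e^{-\bar a}$, and then $|r_i|\ge c$. Hence $c\le I\le C$. By Hoeffding's inequality and Lemma 6, there is $c_0>0$ such that
$$
G_0=\Big\{\sum_{i\in J_k}\tilde r_i^2\ge c_0n\ \text{ for }k=1,2\Big\}
$$
satisfies $P_0(G_0^c)\le Ce^{-cn}$.

For $\mu\ge0$, define the probability measures
$$
\pi_i^\mu(dz)\propto\exp\big[\ell_i\{b(z-m)\}+\mu z\tilde r_i\big]\,\nu(dz).
$$
Let $E^{(\mu)}$ denote expectation when $Y$ is fixed and the exposures have law $\bigotimes_i\pi_i^\mu$. For $\mu=0$, this is their law given $Y$ under $P_b$. Put $\bar S(\mu)=E^{(\mu)}S$. Its derivative $\sigma^2(\mu)$ is the variance of $S$ under the same law.

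The mean of $\pi_i^0$ is $m+br_i\operatorname{var}(Z)+O(b^2)$. The variance of $\pi_i^\mu$ is $\operatorname{var}(Z)+O(|b|+\mu|\tilde r_i|)$, because its derivative in $\mu$ is $\tilde r_i$ times a third central moment. With $\tilde I=\operatorname{var}(Z)\,n^{-1}\sum_i\tilde r_i^2$, Lemmas 1 and 6 give
$$
\bar S(0)=nb\{\tilde I+O(\rho+|b|)\},\qquad \sigma^2(\mu)=n\{\tilde I+O(|b|+\mu)\}. \tag{12}
$$

Put $S_k=\sum_{i\in J_k}Z_i\tilde r_i$. The same calculation gives a constant $\mu_0>0$ with the following property. On $G_0$, for $|b|,\mu\le\mu_0$, each of $S,S_1,S_2$ has variance between $cn$ and $Cn$.

Call $g:\mathbb R\to[0,1]$ unimodal if its superlevel sets are intervals. Let $X$ be any of the three sums, and let $X^*$ be normal with the same mean and variance. Integrating the Berry–Esseen inequality over the superlevel sets gives
$$
|E^{(\mu)}g(X)-Eg(X^*)|\le Cn^{-1/2}\qquad\text{for every unimodal }g. \tag{13}
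$$
In particular, for $g_x(s)=e^{-xs}1\{s>0\}$ and $0\le x\le1$,
$$
\sup_yE^{(\mu)}g_x(X+y)\le\frac{C}{1+xn^{1/2}}. \tag{14}
$$

At $b=\mu=0$, (13) shows that $P_0(A)\ge c$. The likelihood ratio for one subject is $1+O(|b|)$. Hence $E_0(dP_b/dP_0)^2$ and $E_b(dP_0/dP_b)^2$ are at most $e^{Cnb^2}$. The Cauchy–Schwarz inequality gives $P_b(A)\ge ce^{-Cnb^2}$ and, for every event $E$,
$$
P_b(E)+Q_b(E)\le Ce^{Cnb^2}P_0(E)^{1/2}. \tag{15}
$$

**Lemma 7.** *There are constants $C_1,\epsilon_0>0$ such that, for $|b|\le\epsilon_0$, the event*
$$
G=G_0\cap\{\rho\le C_1(n^{-1/4}+|b|)\}
$$
*satisfies $Q_b(G^c)\le Ce^{-\sqrt n}$. On $G$ there is $\mu=\mu(Y)\in[0,C(n^{-1/2}+|b|)]$ with the following properties.*

*(a) If $F\ge0$ depends only on $Y$ and the exposures in one of $J_1,J_2$, then $E_b(F\mid Y,A)\le CE^{(\mu)}F$.*

*(b) We have $E_b[\{S-\bar S(\mu)\}^2\mid Y,A]\le Cn$. If $b\le0$, then $\bar S(\mu)=\lambda$. If $b>0$, then $cnb\le\bar S(\mu)\le C(nb+n^{1/2})$.*

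*(c) If $b\to0$ and $n^{1/2}b\to-\infty$, then $Q_b\{|b|(S-\lambda)>x\}\to e^{-x}$ for every $x\ge0$.*

**Proof.** The bound on $Q_b(G^c)$ follows from (15) and Lemma 6, by choosing first $C_1$ large and then $\epsilon_0$ small.

On $G$, take $\mu=0$ if $\bar S(0)\ge\lambda$, and otherwise solve $\bar S(\mu)=\lambda$. By (12), $\lambda-\bar S(0)\le C(n^{1/2}+n|b|)$ and $\bar S'\ge cn$ on $[0,\mu_0]$. For small $\epsilon_0$, the solution therefore exists and obeys the stated bound.

Given $Y$ and $A$, the exposures have density
$$
g_\mu(S-\lambda)\big/E^{(\mu)}g_\mu(S-\lambda)
$$
relative to $\bigotimes_i\pi_i^\mu$. By (13), the denominator is at least $c/(1+\mu n^{1/2})-Cn^{-1/2}$. For small $\epsilon_0$, the subtracted term is at most half of the first. Integrating out the half on which $F$ does not depend, and using (14), proves (a).

Apply (a) to $(S_k-E^{(\mu)}S_k)^2$ for $k=1,2$ to obtain the first assertion of (b). The others follow from $\bar S(\mu)=\max\{\bar S(0),\lambda\}$ and (12).

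In case (c), (12) gives $\mu/|b|\to1$ uniformly on $G$. Write $\sigma=\sigma(\mu)$. By (13), uniformly in $x\ge0$,
$$
\mu\sigma\,E^{(\mu)}\big[g_\mu(S-\lambda)1\{\mu(S-\lambda)>x\}\big]
=\int_x^\infty e^{-y}\Phi'\Big(\frac{y}{\mu\sigma}\Big)dy+O(\mu)=\Phi'(0)e^{-x}+o(1).
$$
Dividing by the value at $x=0$ proves (c). ∎

### 6.4 Proof of Theorem 2

In this section $\mu$ is deterministic. Let $\bar Q_\mu$ be the probability measure with density proportional to $g_\mu(S-\lambda)$ relative to $P_0$.

**Lemma 8.** *If $n^{-1/2}\le\mu\le n^{-1/4}$, then $\|Q_{-\mu}-\bar Q_\mu\|\le C\mu n^{1/4}$.*

**Proof.** Let $|b|\le n^{-1/4}$ and $u=|b|n^{1/4}$. Put $\zeta_i=\ell_i\{b(Z_i-m)\}-\ell_i(0)-b(Z_i-m)r_i$, so that $|\zeta_i|\le Cb^2$. By (10) and Lemma 1,
$$
\log\frac{dP_b}{dP_0}=bS+nE_0\zeta_1+\xi,\qquad \xi=\xi_0+\xi_1+\xi_2, \tag{16}
$$
where $\xi_0=\sum_i\{E_0(\zeta_i\mid Y_i)-E_0\zeta_i\}$ and, for $k=1,2$,
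$$
\xi_k=\sum_{i\in J_k}\big\{b(Z_i-m)(r_i-\tilde r_i)+\zeta_i-E_0(\zeta_i\mid Y_i)\big\}.
$$

Under $P_0$, Hoeffding's lemma shows that $\xi_0$ is sub-Gaussian with variance proxy $Cu^4$. Given $Y$, both $\xi_1$ and $\xi_2$ are centered and sub-Gaussian with proxy $Cu^2(1+n^{1/2}\rho^2)$. A centered variable $X$ with proxy $v$ satisfies
$$
E(e^{6|X|}-1)\le6E(|X|e^{6|X|})\le Cv^{1/2}e^{Cv}.
$$
By Lemma 6, each fixed exponential moment of $n^{1/2}\rho^2$ is bounded for large $n$. Therefore
$$
E_0(e^{6|\xi_k|}-1)\le Cu,\qquad k=0,1,2. \tag{17}
$$

Now take $b=-\mu$. Put $t=\mu n^{1/2}\ge1$, and abbreviate $g_\mu(S-\lambda)$ to $g_\mu$. On $G_0$, the approximating normal density of $S$ is at least $cn^{-1/2}$ on $[\lambda,\lambda+n^{1/2}]$. Whenever $t\ge1$ and $\mu$ is below a small constant, (13) and (14) thus give
$$
c/t\le E_0g_\mu\le C/t. \tag{18}
$$

By convexity, $|e^\xi-1|\le\frac13\sum_{k=0}^2(e^{3|\xi_k|}-1)$. Each $\xi_k$ is free of the exposures in at least one half of the sample. Integrating out that half by (14), and then using (17), gives
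$$
E_0\big(g_\mu|e^\xi-1|\,1_{G_0}\big)\le Cu/t .
$$
The contribution of $G_0^c$ is at most $Ce^{-cn}$, by the Cauchy–Schwarz inequality and (17). With (18), we conclude that $\int|e^\xi-1|\,d\bar Q_\mu\le Cu$.

By (16), $dQ_{-\mu}/d\bar Q_\mu=e^\xi/z$, where $z=\int e^\xi d\bar Q_\mu$. Hence
$$
2\|Q_{-\mu}-\bar Q_\mu\|\le|1-z|+\int|e^\xi-1|\,d\bar Q_\mu\le Cu. \qquad ∎
$$

Since $g_{2\mu}\le g_\mu$, the densities of both $\bar Q_\mu$ and $\bar Q_{2\mu}$ are at least $g_{2\mu}/E_0g_\mu$. By (18), $\|\bar Q_\mu-\bar Q_{2\mu}\|\le1-c_1$ for a constant $c_1>0$.

Take $\mu=c_2\min(\epsilon_n,n^{-1/4})$, with $c_2\le1/2$ sufficiently small. Lemma 8 gives $\|Q_{-\mu}-Q_{-2\mu}\|\le1-c_1/2$. The events $\{|\delta+\mu|<\mu/2\}$ and $\{|\delta+2\mu|<\mu/2\}$ are disjoint, so
$$
Q_{-\mu}(|\delta+\mu|\ge\mu/2)+Q_{-2\mu}(|\delta+2\mu|\ge\mu/2)\ge c_1/2 .
$$
This proves the theorem. ∎

### 6.5 Proof of Theorem 3

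We decrease $\epsilon_0$ when necessary.

#### 6.5.1 The contrast is nondegenerate

Let $J^*=\{i\in J_1:R_i=\infty\}$. Condition 3 gives $E_0[1\{R_1=\infty\}(a_1-x)^2]\ge\kappa e^{-\bar a}$ for every $x$. Apply Hoeffding's inequality to the sums of $1,a_i,a_i^2$ over $J^*$. Outside an event of $P_0$-probability at most $Ce^{-cn}$, we obtain
$$
\min_x\frac1n\sum_{i\in J^*}(a_i-x)^2\ge c .
$$
Since $|J^*\setminus J|\le n\rho^2$, this implies $\tilde V^{1/2}\ge c-C\rho$. By Lemma 6 and (15), there is $c_3>0$ such that $Q_b(\tilde V<c_3)\le Ce^{-cn}$.

The loss is bounded, so it suffices to bound its conditional mean for $Y\in G\cap\{\tilde V\ge c_3\}$. Fix such a $Y$, and take $\mu$ from Lemma 7. The weights are bounded, so $|J|\ge cn$. Also,
$$
V:=\frac1n\sum_{i\in J}w_ia_i=\tilde V+O(\rho)\ge c .
$$

#### 6.5.2 The variational estimates

For $i\in J$, the measure $\pi_i^\mu$ is proportional to $e^{h_i^\circ}\nu$, where
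$$
h_i^\circ(z)=-a_ie^{b(z-m)}-\mu\tilde a_iz .
$$
For small $\epsilon_0$, these functions are $\frac12$-Lipschitz. Put
$$
g^\circ=\log\Big\{\frac1{|J|}\sum_{i\in J}\frac{e^{h_i^\circ}}{\int e^{h_i^\circ}d\nu}\Big\},\qquad
f_i^\circ=h_i^\circ-\log\int e^{h_i^\circ}d\nu-g^\circ .
$$
The function $g^\circ$ is $\frac12$-Lipschitz and bounded by $\frac12$, so $f^\circ\in\mathcal F$. With $\bar\pi=|J|^{-1}\sum_{i\in J}\pi_i^\mu$, we have $d\bar\pi/d\nu=e^{g^\circ}\ge\frac12$ and $d\pi_i^\mu/d\bar\pi=e^{f_i^\circ}$. Because $\sum_{i\in J}w_i=0$,
$$
D(z):=\frac1n\sum_{i\in J}w_if_i^\circ(z)=-Ve^{b(z-m)}+\text{an affine function of }z.
$$
Define $\mathcal E=\max_{0\le j\le3}|\hat T_j-\int z^jD\,d\hat\pi|$. We claim that
$$
E_b(\mathcal E^2\mid Y,A)\le C/n,\qquad Q_b(\Omega^c\mid Y)\le C/n. \tag{19}
$$
By Lemma 7(a), it suffices to prove both bounds under $E^{(\mu)}$. The second follows from Chebyshev's inequality, since the Gram matrix under $\bar\pi$ has eigenvalues at least $\kappa/2$.

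For the first, let $v=w^+$ or $w^-$. The expectation of the objective in (6) is
$$
\frac1n\sum_{i\in J}v_i\int z^j\big(e^{f_i^\circ-f_i}+f_i-1\big)\,d\bar\pi .
$$
Since $e^x\ge1+x$, it is minimized at $f=f^\circ$, with value $n^{-1}\sum_iv_i\int z^jf_i^\circ\,d\bar\pi$. It remains to bound the deviation of the objective from its expectation, uniformly over $\mathcal F$.

The functions in $\mathcal F$ are uniformly bounded and uniformly Lipschitz in $z$. Give the class the norm $\|f\|_n^2=n^{-1}\sum_{i\in J}\|f_i\|_\infty^2$. The array (5) is Lipschitz in each of its parameters, measured as follows:

- $(b',\mu',\gamma')$ in the Euclidean norm;
- $\Lambda'$ in the empirical $L_2$ norm;
- the distribution function of $\nu'$ in $L_1[0,1]$;
- $g$ in the supremum norm.

Hence $\mathcal F$ has entropy at most $C/\epsilon$, and its entropy integral is bounded. By Hoeffding's lemma, the centered process $n^{-1}\sum_iv_iZ_i^je^{-f_i(Z_i)}$ has sub-Gaussian increments for $Cn^{-1/2}\|\cdot\|_n$. Its variance at any fixed $f$ is at most $C/n$. Chaining therefore bounds the second moment of its supremum by $C/n$.

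The remaining errors come from exchanging $\hat\pi$ and $\bar\pi$, in the second term of (6) and in $\int z^jD\,d\bar\pi$. The integrands are uniformly Lipschitz. These errors are thus at most a constant times the $L_1[0,1]$ distance between the two distribution functions, whose second moment is at most $1/(4|J|)$. This proves (19).

#### 6.5.3 Conclusion of the proof

On $\Omega$, the coefficients of $\varphi_2$ and $\varphi_3$ are bounded by $2\kappa^{-1/2}$. By orthogonality,
$$
\Psi_k(x)=\sum_{j\ge k}\frac{x^{j-k}}{j!}\int z^j\varphi_k\,d\hat\pi,\qquad \Psi_k(0)=\frac1{k!\,\varphi_{kk}}\ge c .
$$
The integrals are bounded by one, so $\Psi_k$ and $\Psi_k'$ are bounded on $[-1,1]$. For small $\epsilon_0$, it follows that $\Psi_k\ge c$ and $\tau'\ge c$ on $[-\epsilon_0,\epsilon_0]$. Both polynomials are orthogonal to affine functions, so
$$
\hat D_k=Ve^{-bm}b^k\Psi_k(b)+O(\mathcal E),\qquad k=2,3. \tag{20}
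$$

Suppose first that $\hat D_2>n^{-1/4}$. By (20), $|\hat D_3-\tau(b)\hat D_2|\le C\mathcal E$. Therefore
$$
|\check b-b|\le C\mathcal E/\hat D_2\le Cn^{1/4}\mathcal E. \tag{21}
$$

Suppose next that $\hat D_2\le n^{-1/4}$. Then (20) gives $b^2\le C(n^{-1/4}+\mathcal E)$. The square root $\hat u$ in (7) satisfies $\hat u^2=b^2\{1+O(\rho+|b|)\}+O(\mathcal E)$. Using the bound on $\rho$ in $G$,
$$
\big|\hat u-|b|\big|\le C(n^{-1/4}+b^2+\mathcal E^{1/2})\le C(n^{-1/4}+n^{1/4}\mathcal E).
$$

A wrong sign $\hat s$ adds at most $2|b|$ to the error. Let $C_2$ be a large constant. By Lemma 7(b) and Chebyshev's inequality, a wrong sign has conditional probability at most $Cn^{-1/2}$ if $b<0$ or $b\ge C_2n^{-1/4}$. In the remaining range, $b^2\le Cn^{-1/2}$. Together with (19), these bounds give risk at most $Cn^{-1/2}$.

This also gives the bound $C/(nb^4)$ when $|b|\le C_3n^{-1/8}$, for any fixed $C_3$. Take $C_3$ large, and let $|b|>C_3n^{-1/8}$. If $\mathcal E\le cb^2$ for a small $c$, then (20) shows that $\hat D_2$ is at least a constant times $b^2$ and exceeds $n^{-1/4}$. Then (21) gives $|\check b-b|\le C\mathcal E/b^2$. If $\mathcal E>cb^2$, the same inequality holds because the error is bounded. By (19), the risk is at most $C/(nb^4)$.

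Finally, let $b<0$. On $G$ we have $\bar S(0)\le-cn|b|$, so Hoeffding's inequality gives $P_b(A\mid Y)\le e^{-cnb^2}$. Hence $P_b(A)=P_b(A\cap G)/Q_b(G)\le2e^{-cnb^2}$. ∎

### 6.6 Proof of Theorem 4

Put $b_*=\theta/n^{1/2}$. Constants in this section may depend on $\theta$ and $\alpha$. Since $c\le I\le C$, both $f_\theta$ and $\Gamma(\theta,\eta)$ are bounded away from zero and infinity.

**Lemma 9.** *We have $P_{b_*}(A)=1-\Phi(x_\theta)+o(1)$. If $\mu\to0$ and $t=\mu n^{1/2}\to\infty$, then for every fixed integrable unimodal $g$,*
$$
t\,E_{b_*}g\{\mu(S-\lambda)\}=f_\theta\int g+o(1).
$$

**Proof.** Lemma 6, the law of large numbers and (15) show that $\rho\to0$ and $\tilde I-I\to0$ in $P_{b_*}$-probability. Also $P_{b_*}(G_0^c)\le Ce^{-cn}$. By (12),
$$
n^{-1/2}\bar S(0)=I\theta+o_P(1),\qquad n^{-1}\sigma^2(0)=I+o_P(1).
$$
The first assertion now follows from (13). On $G_0$, (13) also gives
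$$
t\,E_{b_*}[g\{\mu(S-\lambda)\}\mid Y]
=\int g(y)\frac{n^{1/2}}{\sigma(0)}\Phi'\Big\{\frac{\lambda+y/\mu-\bar S(0)}{\sigma(0)}\Big\}dy+O(\mu).
$$
The factor multiplying $g(y)$ is bounded, and it equals $f_\theta+o_P(1)$ for each $y$. Dominated convergence completes the proof. ∎

The lemma holds along every such sequence $\mu$. It therefore holds uniformly over the ranges of $t$ used below.

#### 6.6.1 The lower bound

Let $t\in[\log N_n,\,N_n/\log N_n]$ and $\mu=t/n^{1/2}$. Write $g_\mu=g_\mu(S-\lambda)$ and $E=A\cap\{-\mu\in\mathcal C_n\}$. By (1) and Lemma 8, $\bar Q_\mu(E)\ge1-\alpha-o(1)$. Lemma 9 with $\theta=0$ then gives
$$
t\,E_0(g_\mu1_E)\ge f_0(1-\alpha)-o(1). \tag{22}
$$

Let $\xi_*$ be the remainder in (16) at $b=b_*$. By (17), $E_0|\xi_*|\le Cn^{-1/4}$. Define
$$
E'=E\cap\{S-\lambda\le(n/t)^{1/2}\}\cap\{|\xi_*|\le1/k_n\}.
$$
Replacing $E$ by $E'$ reduces the left side of (22) by at most $te^{-\sqrt t}+Ctk_nn^{-1/4}=o(1)$.

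Put $E^*=\{0<\mu(S-\lambda)\le\log(1/\alpha)\}=\{g_\mu\ge\alpha\}$. Pointwise, we have the Neyman–Pearson inequality
$$
(1_{E'}-1_{E^*})(1-g_\mu/\alpha)\ge0 .
$$
By Lemma 9, $tP_0(E^*)=f_0\log(1/\alpha)+o(1)$ and $tE_0(g_\mu1_{E^*})=f_0(1-\alpha)+o(1)$. Taking expectations therefore gives
$$
tP_0(E')\ge f_0\log(1/\alpha)-o(1).
$$

The identity $E_0\ell_1''(0)=-E_0r_1^2$ shows that $nE_0\zeta_1=-\theta^2I/2+o(1)$ at $b=b_*$. By (16), uniformly on $E'$,
$$
\frac{dP_{b_*}}{dP_0}=\exp\{\theta\lambda_0-\theta^2I/2+o(1)\}=\frac{f_\theta}{f_0}\{1+o(1)\}.
$$
Thus $tP_{b_*}(E)\ge f_\theta\log(1/\alpha)-o(1)$, uniformly in $t$. By Fubini's theorem,
$$
n^{1/2}E_{b_*}(|\mathcal C_n|1_A)\ge\int_{\log N_n}^{N_n/\log N_n}P_{b_*}\big(A,\ -tn^{-1/2}\in\mathcal C_n\big)\,dt
\ge\{f_\theta\log(1/\alpha)-o(1)\}\log N_n .
$$
Dividing by $P_{b_*}(A)$ proves (a).

#### 6.6.2 Coverage

By Theorem 3, $Q_b(b\notin\mathcal C^{(1)})\le C/k_n^2\to0$ uniformly over $|b|\le\epsilon_n$. For $\mathcal C^{(2)}$ there are four cases.

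- If $|b|>2n^{-1/16}$, then $\mathcal C^{(2)}$ is used with probability $O(n^{-3/8})$, by Theorem 3.
- If $|b|\le k_nn^{-1/2}$, then $b\in\mathcal C^{(2)}$ throughout $A$.
- If $b>k_nn^{-1/2}$, then $b\notin\mathcal C^{(2)}$ implies $S<nb/k_n$. By Lemma 7(b), this has probability at most $C/k_n^2+o(1)$.
- If $-2n^{-1/16}\le b<-k_nn^{-1/2}$, then $b\notin\mathcal C^{(2)}$ implies $|b|(S-\lambda)>\log(1/\alpha)$. By Lemma 7(c), this has probability $\alpha+o(1)$.

Hence (1) holds uniformly over $\mathcal H_0$.

#### 6.6.3 Expected length

Since $n^{1/2}|\mathcal C^{(1)}|\le2k_nN_n$, we have on $A$ that
$$
n^{1/2}|\check{\mathcal C}_n|\le\min\Big\{\frac{n^{1/2}\log(1/\alpha)}{S-\lambda},\,2k_nN_n\Big\}+k_n\Big(2+\frac S{n^{1/2}}\Big)+2k_nN_n1\{|\check b|>n^{-1/16}\}.
$$
Under $Q_{b_*}$, the second term has mean $O(k_n)$, by Lemma 7 and the bound $|S|\le Cn$. The third has mean $O(k_nN_nn^{-3/8})=o(1)$, by Theorem 3. By Lemma 9, the mean of the first is at most
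$$
k_n+\int_{k_n}^{2k_nN_n}Q_{b_*}\big\{tn^{-1/2}(S-\lambda)\le\log(1/\alpha)\big\}\,dt
=\{\Gamma(\theta,\eta)\log(1/\alpha)+o(1)\}\log N_n .
$$
Since $k_n=o(\log N_n)$, this proves (b). ∎

### 6.7 Proof of Theorem 5

The proof of Lemma 1 gives $A=\{S>\lambda\}$, now with $\tilde r_i=Y_i-\bar Y$. Let $m$ be the mean of $\nu$. Under $P_0$, let $Z_i\sim\nu$ be independent of $Y_i\sim\mathrm{Bernoulli}(1/2)$. Under $P_b$, give each observation density proportional to
$$
\exp\{b(Z_i-m)(Y_i-1/2)\}
$$
relative to its law under $P_0$. This is a logistic model with slope $b$ and intercept $-bm$. Its covariate density is proportional to $\cosh\{b(z-m)/2\}$, so it belongs to $\mathcal P$ for small $|b|$.

We have $\log(dP_b/dP_0)=bS+\xi_1+\xi_2+\text{constant}$, where
$$
\xi_k=b(\bar Y-1/2)\sum_{i\in J_k}(Z_i-m).
$$
Under $P_0$ and given $Y$, each $\xi_k$ is sub-Gaussian with proxy $Cb^2n(\bar Y-1/2)^2$. Since $P_0\{n(\bar Y-1/2)^2>y\}\le2e^{-2y}$, the bound (17) holds with $u=|b|$ and $\xi_0=0$ whenever $|b|$ is below a small constant.

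The $\tilde r_i$ are bounded, and $G_0$ holds for a suitable $c_0$ whenever $|\bar Y-1/2|\le1/4$. Thus (13), (14) and (18) hold under $P_0$. The rest of the proof of Lemma 8 applies unchanged and gives
$$
\|Q_{-\mu}-\bar Q_\mu\|\le C\mu\qquad(n^{-1/2}\le\mu\le c).
$$
The two-point argument of Section 6.4 can now be run with a small fixed $\mu$, which proves the theorem. ∎
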